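# RESTARTING THE RANK-TWO MAX-CUT HEURISTIC FROM A CUT: EXACT CASES, TRAPS, AND A GOLDEN-RATIO GUARANTEE

Claude

*Autonomous unpublished manuscript*

**Abstract.** The rank-two heuristic of Burer, Monteiro and Zhang rounds a local minimum to a cut, perturbs the cut, and minimizes again. We ask what this restart provably achieves. We first model minimization by gradient flow. On a graph without frustration, one restart from any cut finds a maximum cut with probability tending to one as the perturbation shrinks, although a fresh random start can fail with overwhelming probability. On general graphs with nonnegative weights, the worst-case ratio of the complete heuristic with its local search is exactly 1/2. This holds for every fixed perturbation size and every fixed number of starts and restarts.

We then show that a guarantee appears when the minimization is stopped early. If each restart uses a very small perturbation and logarithmically many diagonally scaled gradient steps, the ratio is $(\sqrt5-1)/2-\varepsilon\approx0.618-\varepsilon$ with high probability, even relative to the semidefinite bound. This result assumes nonnegative integer weights and takes time polynomial in the number of nodes, the total weight and $1/\varepsilon$. The constant is sharp when the number of steps is large.

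**Key words.** Max-Cut, rank-two relaxation, restarts, gradient flow, local search, performance guarantee.

**AMS subject classifications.** 90C27, 90C30, 68W25

## 1. Introduction.

The Goemans-Williamson algorithm [5] approximates Max-Cut within a factor 0.878 by solving a semidefinite program (SDP). Burer, Monteiro and Zhang [1] gave up this guarantee for speed and placed the nodes on a circle. Their heuristic had the best mean performance among the 37 compared in [3].

The heuristic does more than minimize a function. It is shown in [1] that every cut is a stationary point of the relaxation, and that only a maximum cut can be a local minimum. The algorithm therefore rounds each local minimum to a cut and starts again from a perturbation of that cut. Is a cut a better place to start than a random point, and does escaping from it guarantee anything?

Earlier analyses mostly concern the minima themselves. The guarantees of [10] become useful only at higher rank. For positive semidefinite costs, Wang and Xia [15] obtain the sharp ratio $4/\pi^2$ for rounded rank-two local optima, which is below 1/2. Steinerberger [12] studies global minima for other coupling functions. The closest work on restarts is that of Erementchouk, Shukla and Mazumder [4]. They replace the cosine by a piecewise linear function, and prove that restarts then never worsen the cut and almost surely reach a maximum cut eventually. We know of no analysis of the restart in [1], and of no earlier guarantee above 1/2 for a method built from its objective and its rounding.

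We give three answers. First, without frustration a sufficiently small restart is exact, however bad the cut and however many spurious local minima there are. Second, an arbitrarily small proportion of frustrating weight can hold the whole heuristic near one half of the optimum. Our examples attract the random starts as well as the restarts. Third, scaling the gradient and stopping early gives a ratio arbitrarily close to the reciprocal of the golden ratio. It also gives a probabilistic upper bound on the maximum cut. The ratio is well below 0.878, but slightly exceeds the 0.614247 proved by Soto [11] for Trevisan's recursive spectral algorithm [14].

Section 2 describes the heuristic. Sections 3, 4 and 5 prove the three results in turn. Section 6 records some extensions, and Section 7 concludes.

## 2. The Rank-Two Heuristic and Its Restart.

Let $G=(V,E)$ have $n$ nodes, no isolated nodes, weight matrix $W=[w_{ij}]$ and total weight $w(E)$. A cut $x\in\{-1,1\}^n$ has value $\gamma(x)=\frac12\sum_{i<j}w_{ij}(1-x_ix_j)$, and $\gamma^*$ is the maximum value. Replacing $x_ix_j$ by $X_{ij}$, where $X\succeq0$ has unit diagonal, gives a function $\gamma(X)$ with maximum $\gamma_{\rm SDP}\ge\gamma^*$.

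The rank-two relaxation assigns to node $i$ the vector $v_i=(\cos\theta_i,\sin\theta_i)$ and minimizes
$$f(\theta)=\sum_{i<j}w_{ij}\cos(\theta_i-\theta_j).$$
The relaxed cut value is $\psi(\theta)=(w(E)-f(\theta))/2$. A cut $x$ is represented by the vector $\theta(x)\in\{0,\pi\}^n$ with $\cos\theta_i=x_i$. The Hessian $M(x)$ of $f$ at this point satisfies
$$u^TM(x)u=-\sum_{i<j}w_{ij}x_ix_j(u_i-u_j)^2.\tag{2.1}$$

Put $\lambda_i(\theta)=\sum_jw_{ij}\cos(\theta_i-\theta_j)$ and $S(\theta)=W-\mathrm{Diag}(\lambda(\theta))$. Then $M(x)=\mathrm{Diag}(x)S(\theta(x))\mathrm{Diag}(x)$. Writing $\bullet$ for the trace inner product, every feasible $X$ satisfies
$$\gamma(X)=\psi(\theta)-\tfrac14S(\theta)\bullet X.\tag{2.2}$$
In particular, if $S(\theta)\succeq0$, then $\psi(\theta)=\gamma_{\rm SDP}$ and $\theta$ is a global minimizer of $f$.

*Procedure-CUT* of [1] returns the best cut defined by a half-circle $[\alpha,\alpha+\pi)$. An optional *local search* then flips one or two nodes at a time while this strictly improves the cut.

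The code of [1] minimizes $f$ by a gradient method. In Sections 3 and 4 we model this by running the flow
$$\dot\theta_i=-\partial_if(\theta)=\sum_jw_{ij}\sin(\theta_i-\theta_j)\tag{2.3}$$
to its limit. A *restart from $x$ with noise $\sigma\in(0,\pi]$* starts (2.3) at $\theta(x)+\sigma\xi$, with $\xi$ uniform on $[-1,1]^n$, and applies Procedure-CUT to the limit. The case $\sigma=\pi$ is a *fresh start*. *Algorithm-1* of [1] makes a fresh start and then restarts from the latest cut until $N+1$ consecutive restarts bring no improvement. It may be repeated from several fresh starts.

We use two standard facts about the gradient flow of an analytic function on a torus. Every trajectory converges to a stationary point [8]. For almost every initial point, the limit is a *second-order point*, meaning that its Hessian is positive semidefinite (apply [7] to the time-one map).

Finally, differentiation shows that along (2.3) both $z=\cos\theta$ and $z=\sin\theta$ solve
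$$\dot z=-S(\theta(t))z.\tag{2.4}$$

## 3. Restarts on Balanced Graphs.

A graph with weights of either sign is *balanced*, or without frustration, if some cut $s$ has $w_{ij}s_is_j\le0$ on every edge. For positive weights this means bipartite. Adding a reference node turns the minimization of any submodular binary quadratic function into an instance of case (b) below.

**THEOREM 3.1.** *Let $x$ be any cut. For almost every $\xi$ there is $\sigma_0>0$ such that the following hold for $0<\sigma<\sigma_0$.*

*(a) If $G$ is balanced, the restart from $x$ returns a maximum cut.*

*(b) If $G-r$ is balanced and $\theta_r$ is neither perturbed nor moved, the flow converges to a global minimizer $\theta^*$ of $f$, and $\psi(\theta^*)=\gamma_{\rm SDP}$.*

*Thus each conclusion holds with probability tending to one as $\sigma\to0$.*

*Proof.* Let $I$ be a connected component of $G$ in case (a), or of $G-r$ in case (b). Different components evolve independently. Adding $\pi$ to an angle and negating the weights at that node preserves the flow, so we may assume that $w_{ij}\le0$ within $I$.

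Let $y=(\sin\theta_i)_{i\in I}$, and let $S_I$ be the corresponding principal submatrix of $S$. Since $\sin\theta_r=0$ in case (b), equation (2.4) gives $\dot y=-S_I(\theta(t))y$ in both cases. The matrix $-S_I$ is irreducible and has nonnegative off-diagonal entries. Hence the open positive and negative orthants are forward invariant.

By the Perron-Frobenius theorem, the least eigenvalue of $S^0=S_I(\theta(x))$ is simple and has a positive eigenvector $p$. Put $z=(x_i\xi_i)_{i\in I}$. For almost every $\xi$ we have $p^Tz\ne0$. Then all entries of $e^{-t_1S^0}z$ have the same strict sign for some $t_1$.

As $\sigma\to0$, the trajectory tends to $\theta(x)$ uniformly on $[0,t_1]$, so $y(t_1)/\sigma\to e^{-t_1S^0}z$. For small $\sigma$ we may therefore assume, by symmetry, that $y(t)>0$ for all $t\ge t_1$.

Let $\theta^*$ be the limit. Suppose that $S_I(\theta^*)$ has least eigenvalue $-\mu<0$, with positive eigenvector $q$. For all large $t$,
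$$\frac{d}{dt}q^Ty=\mu q^Ty+\sum_{i\in I}q_i\big(\lambda_i(\theta(t))-\lambda_i(\theta^*)\big)y_i\ge\frac\mu2q^Ty.$$
This contradicts the boundedness of $y$. Thus $S_I(\theta^*)\succeq0$ for every $I$.

In case (a), $\theta^*$ is a global minimizer by (2.2). The minimum is $-\sum_{i<j}|w_{ij}|$, so every edge attains its own minimum, and every half-circle gives a maximum cut.

In case (b), rotation invariance gives $\partial_rf(\theta^*)=0$, so $S(\theta^*)c=0$ for $c=\cos\theta^*$. Since $c_r\ne0$, every vector is a multiple of $c$ plus a vector vanishing at $r$. Hence $S(\theta^*)\succeq0$, and (2.2) applies. □

It is classical that attracting oscillators synchronize once they lie in an open half-circle [2]. It is also known that an extreme eigenvector reveals the solution of easy Ising instances [6]. The point of Theorem 3.1 is that the instability of *any* cut carries the trajectory into such a half-circle. Fresh starts have no such property, because of the twisted states of [16].

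**PROPOSITION 3.2.** *There are $c>0$ and connected bipartite graphs with positive weights and $6k$ nodes, $k=1,2,\dots$, on which a fresh start without local search returns a maximum cut with probability at most $e^{-ck}$.*

*Proof.* Take $k$ hexagons with unit weights, and join consecutive hexagons by one edge of weight $\delta$. On one hexagon, $\theta_j=2\pi j/3$ is a local minimum of its objective $f_0$. It is nondegenerate modulo rotation, since its Hessian is half the Laplacian.

Let $\Omega$ be a small component of a sublevel set of $f_0$ around this minimum. In $\Omega$, no line through the origin separates all three pairs $\{j,j+3\}$, so no half-circle gives the maximum cut. If $2\delta<\min_{\partial\Omega}\|\nabla f_0\|$, the joining edges cannot drive a hexagon out of $\Omega$. The hexagons start in $\Omega$ independently, each with the same positive probability. □

## 4. A Trap for Max-Cut.

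We now construct nearly bipartite graphs on which the restart keeps returning one poor cut. A light frustrated part steers the heavy bipartite part into the flat square configuration of a four-cycle, which is familiar from the study of synchronization [13].

### 4.1. The Graphs.

The graph $G(m,h,\eta)$, where $h>0$ and $0<\eta\le2$, has six *hubs* $1^\pm,2^\pm,3^\pm$. It also has four classes $A^\pm,B^\pm$ of $m$ *leaves* each. Its edges are as follows.

- For each sign, the three hubs form a triangle with $w_{12}=12$, $w_{13}=15$ and $w_{23}=20$.
- Hub $k^+$ is joined to $k^-$ with weight 100.
- Each leaf in $A^\pm$ is joined to $1^\pm$, and each leaf in $B^\pm$ to $2^\pm$, with weight $\eta/m$.
- Each leaf in $A=A^+\cup A^-$ is joined to each leaf in $B=B^+\cup B^-$ by a *heavy* edge of weight $h/m^2$.

Up to a constant, a triangle contributes $T=\frac12\|3v_1+4v_2+5v_3\|^2$ to $f$. At a stationary point of $T$, either $T=0$ or the three vectors are collinear. The zeros are nondegenerate modulo rotation and have $v_1\perp v_2$. The collinear points have $T\ge2$, so by (2.2) they are not second-order points.

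Let $\phi$ denote the hub angles. For a leaf $i$, let $a_i$ be $\theta_i-\pi$ minus the angle of its hub. Put $s_A=\frac1m\sum_{i\in A}v_i$, and define $s_B$ likewise. Up to a constant, $f=F+Q$, where
$$F=U(\phi)+\frac\eta m\sum_{\text{leaves}}(1-\cos a_i),\qquad Q=h\,s_A^Ts_B,$$
$$U(\phi)=T(\phi^+)+T(\phi^-)+100\sum_k\big(1+\cos(\phi_k^+-\phi_k^-)\big).$$

The zero set $\Theta$ of $F$ consists of two rotation orbits. On $\Theta$ we have $s_A=s_B=0$, and every heavy edge spans a right angle. The gradient and Hessian of $Q$ therefore vanish there. Hence $\Theta$ consists of local minima of $f$ that are nondegenerate modulo rotation.

Let $\bar x$ put $1^+,2^+,3^-$ on one side, the other hubs on the other side, and each leaf opposite to its hub.

**LEMMA 4.1.** *On $\Theta$, Procedure-CUT returns $\pm\bar x$. If $m>h/\eta$, the local search does not change $\bar x$. If $h\ge100/\varepsilon$, then $\gamma(\bar x)\le(\frac12+\varepsilon)\gamma^*$.*

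*Proof.* Every half-circle separates antipodal points. It thus cuts the edges $k^+k^-$, all edges between hubs and leaves, and half of the heavy weight $4h$. The best split of a triangle isolates node 3, and some half-circle realizes it. This gives $\pm\bar x$. Moreover, $\gamma(\bar x)=2h+370+4\eta$ and $\gamma^*\ge4h$.

The cut $\bar x$ is optimal for the edges that are not heavy. Flipping at most two nodes changes the heavy contribution only if one lies in $A$ and the other in $B$. Such a move gains at most $2h/m^2$ and loses $2\eta/m$. □

### 4.2. Small Perturbations.

The next result concerns the same limit as Theorem 3.1.

**THEOREM 4.2.** *Let $\eta=2$, fix $h$, and let $m$ be sufficiently large. On $G(m,h,2)$, a restart from $\bar x$ returns $\pm\bar x$ with probability tending to one as $\sigma\to0$.*

*Proof.* Let $L$ be the space of vectors that are constant on each class and unchanged by exchanging $+$ and $-$. By symmetry, $\Sigma=\theta(\bar x)+L$ is invariant under the flow. On $\Sigma$ we have $Q=0$, and $F(\theta(\bar x))=4$.

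At a stationary point in $\Sigma$, each $a_i$ is $0$ or $\pi$ and $T$ is stationary, so $F=0$ or $F\ge4$. Hence $\Sigma\cap\{F<4\}$ lies in the basin of attraction of $\Theta$, which is open.

Write $M=M(\bar x)$. Up to an error of norm $O(m^{-1/2})$, this matrix equals its hub block padded with zeros. The quadratic form of that block is $2q(u)$ on vectors $(u,u)$, and $2q(u)+400\|u\|^2$ on vectors $(u,-u)$, where
$$q(u)=-12(u_1-u_2)^2+15(u_1-u_3)^2+20(u_2-u_3)^2+2u_1^2+2u_2^2.$$
The second form is positive definite. The first has exactly one negative eigenvalue, because $q$ has one negative square and $q(1,-1,0)=-9$.

For large $m$, the largest eigenvalue $\mu_1>0$ of $-M$ is thus simple. Its unit eigenvector $p$ is close to a vector of $L$ and is mapped to $\pm p$ by each symmetry, so $p\in L$. Choose $\mu_2\in(0,\mu_1)$ above the other eigenvalues.

Put $u=\theta-\theta(\bar x)=ap+z$, with $z\perp p$. In a ball of radius $r$ we have $\dot u=-Mu+R(u)$, where $R(0)=0$ and $R$ has Lipschitz constant $\kappa\to0$ as $r\to0$. Choose $b\in(0,1)$ so that $u^TMu\le-\mu_1\|u\|^2/2$ in the cone $\|z\|\le b|a|$. In this cone,
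$$\tfrac{d}{dt}|a|\ge(\mu_1-2\kappa)|a|,\qquad \tfrac{d}{dt}\|z\|\le\mu_2\|z\|+2\kappa|a|.$$
For small $r$, the cone is therefore invariant within the ball, and $\mu_2+\kappa<\mu_1-2\kappa$. Since $M$ and $R$ preserve $L$, the distance from $u$ to $L$ grows at exponential rate at most $\mu_2+\kappa$.

Suppose $p^T\xi\ne0$. By linearization, for all small $\sigma$ the trajectory is in the cone at a fixed time, with $|a|$ and $\|u\|$ of order $\sigma$. It reaches $\|u\|=r$ within a further time $(\mu_1-2\kappa)^{-1}\ln(C/\sigma)$. Its distance from $L$ is then
$$O\big(\sigma^{1-(\mu_2+\kappa)/(\mu_1-2\kappa)}\big)\to0.$$
At that point $f\le f(\theta(\bar x))-\mu_1r^2/8$, provided that $r$ was chosen small. The exit points therefore accumulate in a compact subset of $\Sigma\cap\{F<4\}$, and they lie in the basin of $\Theta$ for small $\sigma$. Lemma 4.1 completes the proof. □

### 4.3. Perturbations of Fixed Size.

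Larger perturbations do not remove the difficulty, and neither do fresh starts.

**THEOREM 4.3.** *Fix $\sigma\in(0,\pi]$. For all sufficiently small $\eta>0$ and every $h>0$, a restart from $\bar x$ with noise $\sigma$ on $G(m,h,\eta)$ returns $\pm\bar x$ with probability tending to one as $m\to\infty$.*

*Proof.* We show that the flow converges to $\Theta$. All constants are independent of $m$.

Pair $k^+$ with $k^-$. Pair the leaves of $A^+$ with those of $A^-$ in increasing order of $\xi_i$, and do the same for $B^\pm$. This pairing $i\leftrightarrow i'$ is an automorphism. Let $e_i=\theta_{i'}-\theta_i-\pi$, reduced to $(-\pi,\pi]$, and let $e=\max_i|e_i|$. From (2.3),
$$|\dot e_i+200\sin e_i|\le70e\ \ \text{(hubs)},\qquad|\dot e_i|\le2(\eta+2h)e/m\ \ \text{(leaves)}.\tag{4.1}$$
Since $200\sin e>70e$ on $(0,\pi/2]$, a hub attaining a maximum $e$ in this interval has $|e_i|$ strictly decreasing.

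*Step 1: the hubs settle.* At a second-order point of $U$, stationarity and the diagonal of the Hessian give $|\sin e_i|\le0.35$ and $\cos e_i\ge-0.35$. Hence $|e_i|<\pi/2$. The first estimate in (4.1), applied to the hubs alone, then forces all $e_i=0$. It follows that $\phi^+$ is a second-order point of $T$, and so $U=0$.

Choose a small sublevel set $\Omega=\{U\le\delta\}$ on which $|e_i|<1$ for all hubs and $U\le C\|\nabla U\|^2$. The leaves exert a force of norm at most $2\eta$ on the hubs. Thus $\Omega$ is forward invariant when $\eta$ is small.

By the law of large numbers, the initial mean of $v_i$ over each class $c$ tends to a constant $z_c$, with opposite constants for paired classes. In bounded time the leaves move by $O(1/m)$. As $m\to\infty$, the hubs therefore follow, on bounded time intervals, the gradient flow of
$$U+\eta Z,\qquad Z=\sum_cz_c^Tv_{\mathrm{hub}(c)}.$$
Almost surely this flow converges to a second-order point $\phi^*$. By compactness, $\phi^*$ is interior to $\Omega$ for small $\eta$. This point has three further properties:

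- $U(\phi^*)=O(\eta^2)$, because $\|\nabla U(\phi^*)\|\le2\eta$.
- All its $e_i$ vanish, again by the first estimate in (4.1).
- $Z(\phi^*)\le0$, because the second derivative along a common rotation of the hubs is $-\eta Z$.

Given $\beta>0$, we can consequently choose $t_0$ so that, for all large $m$, the following hold at time $t_0$ with probability at least $1-\beta$:
$$\phi\in\Omega,\qquad e\le\beta,\qquad F\le4\eta+C_0\eta^2,$$
$$\text{every arc of length }\ell\text{ contains at most a fraction }\ell/(2\sigma)+\beta\text{ of each class.}\tag{4.2}$$
Here $C_0$ is absolute. We have also used the uniform convergence of the empirical distribution functions and quantiles of the $\xi_i$.

*Step 2: the objective drops.* Use the slow time $s=(t-t_0)/m$. By (4.1), $e\le\beta\exp(2(\eta+2h)s)$ while this bound is below 1. On any fixed interval of slow time, we write $o(1)$ for terms that vanish as $\beta\to0$, uniformly in $m$. Since $\|s_A\|,\|s_B\|\le e$, we have $Q=o(1)$ and
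$$\frac{d\theta_i}{ds}=-\eta\sin a_i+o(1)\ \ \text{(leaves)},\qquad-\frac{df}{ds}=m\|\nabla_\phi f\|^2+\frac1m\sum_{\text{leaves}}\Big(\frac{d\theta_i}{ds}\Big)^2.\tag{4.3}$$

Up to time $s_1=\sigma/(20\eta)$, each leaf moves by at most $\sigma/10$. By (4.2), wherever the hubs are, at least half of the leaves have $a_i$ at distance at least $\sigma/10$ from $\pi\mathbb Z$. Hence $f$ drops by at least $\eta\sigma\sin^2(\sigma/10)/10-o(1)$. For small $\eta$ this exceeds $C_0\eta^2$ by a positive constant. There is therefore $c_1>0$ such that, for any fixed $s_2>s_1$ and all sufficiently small $\beta$,
$$F\le4\eta-c_1\quad\text{on }[s_1,s_2].\tag{4.4}$$

*Step 3: the leaves align.* Fix a small $\tau>0$ and $0<\rho<\sigma\tau/20$. The total decrease of $f$ is bounded, so $-df/ds\le C/(s_2-s_1)$ at some time in $[s_1,s_2]$. Take $s_2$ large and then $\beta$ small. At that time, (4.3) shows that $\|\nabla U\|\le\tau$. It also shows that all but a fraction $\tau$ of each class has $a_i$ within $\rho$ of $0$ or $\pi$.

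We claim that these two arcs cannot each contain a fraction $\tau$ of the same class. All leaves in a class solve one equation of the form $\dot\theta=R(t)\sin(\theta-\alpha(t))$. Consequently,
$$\tfrac{d}{dt}\ln\|v_i-v_j\|=\tfrac R2\big(\cos(\theta_i-\alpha)+\cos(\theta_j-\alpha)\big),$$
and the cross-ratio
$$\frac{\|v_i-v_j\|\,\|v_k-v_l\|}{\|v_i-v_k\|\,\|v_j-v_l\|}$$
is conserved, as in [9].

If the claim failed, (4.2) would give $i,j$ in one arc and $k,l$ in the other with $\|v_i-v_j\|,\|v_k-v_l\|\ge\sigma\tau/5$ at time $t_0$. Their cross-ratio would be at least $\sigma^2\tau^2/100$ then, and at most $4\rho^2$ now. This contradicts the choice of $\rho$.

Each class is thus concentrated in one arc, and paired classes have the same value, $0$ or $\pi$, since $e=o(1)$. It follows that $F$ is within $O(\tau)$ of $0$, $4\eta$ or $8\eta$. For small $\tau$, (4.4) leaves only $F=O(\tau)$.

*Step 4: the trajectory cannot leave.* When $F$ is small, there is $\theta^*\in\Theta$ with
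$$\|\phi-\phi^*\|^2+\frac1m\sum_{\text{leaves}}(\theta_i-\theta_i^*)^2\le CF,$$
where $\phi^*$ now denotes the hub angles of $\theta^*$. Expanding about $\theta^*$ gives $s_A=\alpha_At_A+O(F)$ and $s_B=\alpha_Bt_B+O(F)$. Here $\alpha_A,\alpha_B=O(\sqrt F)$, and the unit tangent vectors $t_A,t_B$ are orthogonal. Thus $|Q|\le CF^{3/2}$, so $|Q|\le F/2$ when $F$ is below a fixed threshold. Since $F+Q$ is nonincreasing, $F=O(\tau)$ for all later times.

Almost surely the limit is a second-order point. There each leaf points opposite to the weighted sum of its neighbors' vectors. For a leaf in $A^\pm$ this sum is $(\eta v_{1^\pm}+hs_B)/m$, which is nonzero for small $\tau$. The same holds for $B^\pm$. Hence the limit is constant on each class.

On such configurations $f$ is a function of ten angles that does not depend on $m$. By nondegeneracy, its only stationary points with $F=O(\tau)$ lie in $\Theta$, once $\tau$ is small. Since $\beta$ can be arbitrarily small, Lemma 4.1 finishes the proof. □

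**COROLLARY 4.4.** *Fix $\varepsilon>0$, $\sigma$, $N$ and the number of fresh starts. There is a graph with nonnegative weights on which Algorithm-1, with or without local search, returns a cut of value at most $(\frac12+\varepsilon)\gamma^*$ with probability at least $1-\varepsilon$.*

*Proof.* Take $h=100/\varepsilon$, and choose $\eta$ so that Theorem 4.3 applies to both $\sigma$ and $\pi$. If every pass returns $\pm\bar x$, each run has $N+2$ passes. A union bound and Lemma 4.1 give the result for large $m$. □

The local search always cuts at least half of the total weight. With it, the worst-case ratio is therefore exactly 1/2.

## 5. A Restart with a Performance Guarantee.

In this section the weights are nonnegative. For a cut $x$, let $C$ be the set of cut edges and $\bar C$ the set of uncut edges. Let $D_C$ and $D_{\bar C}$ be their diagonal matrices of weighted degrees, and put $D=D_C+D_{\bar C}$ and $\Phi=(1+\sqrt5)/2$.

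A *sweep* of $u\in\mathbb R^n$ flips the nodes $\{i:u_i<t\}$ of $x$, for some $t$. When $\|u\|_\infty<\pi/2$, the sweeps are exactly the cuts that Procedure-CUT examines at $\theta(x)+u$, up to sign.

The next lemma shows that sufficiently negative curvature always yields a better cut. It uses the squared thresholds familiar from Cheeger-type inequalities and from [11, 14].

**LEMMA 5.1.** *If no sweep of $u$ improves $x$, then*
$$u^TM(x)u\ge-(\sqrt5-1)\,u^TD_Cu\qquad\text{and}\qquad u^TM(x)u\ge-\tfrac23\,u^TDu.$$
*In particular, both inequalities hold for every $u$ when $x$ is a maximum cut.*

*Proof.* Each threshold $t$ separates at most as much weight of $\bar C$ as of $C$. Integrating against $2|t|\,dt$ gives
$$\sum_{\bar C}w_{ij}\Delta(u_i,u_j)\le\sum_Cw_{ij}\Delta(u_i,u_j),\qquad\Delta(a,b)=\big|a|a|-b|b|\big|.$$
For $1\le\kappa\le2$ we have
$$(a-b)^2-(2-\kappa)(a^2+b^2)\le\kappa\Delta(a,b)\le(a-b)^2+\big(\sqrt{1+\kappa^2}-1\big)(a^2+b^2).$$
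Indeed, if $ab\le0$, both bounds follow from $\Delta=a^2+b^2\le(a-b)^2\le2\Delta$. If $ab>0$, the left bound follows from $(a-b)^2\le|a^2-b^2|$. The right bound is then the Cauchy-Schwarz inequality $\kappa|a^2-b^2|+2ab\le\sqrt{1+\kappa^2}(a^2+b^2)$.

Apply the left bound on $\bar C$ and the right bound on $C$. By (2.1),
$$u^TM(x)u\ge-\big(\sqrt{1+\kappa^2}-1\big)u^TD_Cu-(2-\kappa)u^TD_{\bar C}u.$$
Now take $\kappa=2$ and $\kappa=4/3$. □

Call $x$ *1-optimal* if no single flip improves it. Then $D_{\bar C}\preceq D_C$, and $D_C$ is invertible. For such a cut we restart as follows.

**Procedure-STEP** (input $x,k,\sigma$):

1. Set $\theta^0=\theta(x)+\sigma\xi$, with $\xi$ uniform on $[-1,1]^n$.
2. For $j=0,\dots,k-1$, set $\theta^{j+1}=\theta^j-\frac12D_C^{-1}\nabla f(\theta^j)$.
3. Return the cut produced from $\theta^k$ by Procedure-CUT.

**THEOREM 5.2.** *Let the weights be nonnegative integers and let $0<\varepsilon\le1$. Put $K=8n\,w(E)$, and take $k\ge2\varepsilon^{-1}\ln K$ and $0<\sigma\le8^{-k}$. If $x$ is 1-optimal and $\gamma_{\rm SDP}>(1+\varepsilon)\Phi\gamma(x)$, then Procedure-STEP returns a strictly better cut with probability at least $1/2$.*

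*Proof.* Use the inner product $\langle u,z\rangle=u^TD_Cz$ and its norm. The operator $P=I-\frac12D_C^{-1}M(x)$ is self-adjoint. Its spectrum lies in $[0,2]$, because (2.1) gives $-2D_C\preceq M(x)\preceq2D_C$. Let $\rho$ be its largest eigenvalue, with unit eigenvector $p$, and put $\mathcal R(u)=\langle u,Pu\rangle/\langle u,u\rangle$.

By Lemma 5.1, some sweep of $u$ improves $x$ whenever $\mathcal R(u)>\Phi$. Also, $S(\theta(x))+2(\rho-1)D_C\succeq0$ and $\operatorname{tr}D_C=2\gamma(x)$. Thus (2.2) gives
$$\gamma_{\rm SDP}\le\rho\,\gamma(x),$$
and so $\rho>(1+\varepsilon)\Phi$.

Since $D_C\succeq I$, some coordinate of $D_Cp$ has absolute value at least $n^{-1/2}$. Conditioning on the other coordinates of $\xi$ shows that $|\langle p,\xi\rangle|\ge1/(2\sqrt n)$ with probability at least $1/2$. Assume that this event occurs.

The moments $m_j=\langle\xi,P^j\xi\rangle$ are log-convex, with $m_0\le2w(E)$ and $m_{2k}\ge\rho^{2k}/(4n)$. Hence
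$$\mathcal R(P^k\xi)=\frac{m_{2k+1}}{m_{2k}}\ge\Big(\frac{m_{2k}}{m_0}\Big)^{1/(2k)}\ge\rho K^{-1/(2k)}\ge\rho e^{-\varepsilon/4}\ge(1+\varepsilon/2)\Phi.$$

It remains to control the nonlinearity. For $u^j=\theta^j-\theta(x)$, the iteration reads
$$u_i^{j+1}=u_i^j+\frac1{2(D_C)_{ii}}\sum_lw_{il}x_ix_l\sin(u_i^j-u_l^j).$$
Since $D\preceq2D_C$, this map and $P$ each increase the maximum norm by at most a factor of 3. They differ at $u$ by at most $\frac43\|u\|_\infty^3$. Therefore $\|u^k\|_\infty\le3^k\sigma<\pi/2$, and
$$\|u^k-\sigma P^k\xi\|_\infty\le\sum_{j<k}3^{k-1-j}\cdot\tfrac43(3^j\sigma)^3\le27^k\sigma^3.\tag{5.1}$$

The vector $\sigma P^k\xi$ has norm at least $\sigma/(2\sqrt n)$. As $K\ge16$, the relative error in our norm is at most
$$\sqrt K\,(27/64)^k\le K^{-1/\varepsilon}\le\varepsilon/16.$$
Since $\|P\|\le2$, this changes $\mathcal R$ by at most eight times as much. Thus $\mathcal R(u^k)>\Phi$, and Procedure-CUT finds an improving sweep. □

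**COROLLARY 5.3.** *With the weights and parameters of Theorem 5.2, alternate single-flip local search with Procedure-STEP. Accept only improvements, and stop after $N$ consecutive failures. This takes at most $Nw(E)$ calls to Procedure-STEP. With probability at least $1-w(E)2^{-N}$, the final cut satisfies*
$$\gamma(x)\le\gamma^*\le\gamma_{\rm SDP}\le(1+\varepsilon)\,\Phi\,\gamma(x).$$

*Proof.* The procedure is called at no more than $w(E)$ different cuts, since their values are increasing positive integers. At each cut violating the last inequality, the probability of stopping is at most $2^{-N}$. □

For unweighted graphs, $N=O(\log n)$ and $k=O(\varepsilon^{-1}\log n)$ suffice. The constants cannot be improved, as we now show.

**PROPOSITION 5.4.** *Both constants in Lemma 5.1 are best possible, even at maximum cuts. Moreover, for every $\varepsilon>0$ there are a graph with nonnegative integer weights and a 1-optimal cut $x$ with $\gamma(x)\le(\Phi^{-1}+\varepsilon)\gamma^*$ such that the probability that Procedure-STEP improves $x$ tends to zero as $k\to\infty$ with $\sigma\le8^{-k}$.*

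*Proof.* Fix a rational $r\in(0,1)$ and form a ladder from the path
$$0^+,1^+,\dots,(L-1)^+,\,L,\,(L-1)^-,\dots,1^-,0^-.$$
Give the two path edges between levels $j$ and $j+1$ weight $r^{-2j}$. Add chords $j^+j^-$ of weight $r^{-2j}(1-r^2)$ for $1\le j<L$, and of weight 1 for $j=0$.

Let $x$ alternate along the path, so that exactly the chords are uncut. Each path edge weighs as much as all the chords spanning it. A set separating the ends of a chord also separates a path edge spanned by that chord. Hence $x$ is a maximum cut.

For $u(j^\pm)=\pm r^j$ and $u(L)=0$, we have, up to terms bounded as $L\to\infty$,
$$-u^TM(x)u=2L(1+2r-3r^2),\qquad u^TD_Cu=2L(1+r^2),\qquad u^TDu=4L.$$
Letting $r\to\sqrt5-2$ gives the constant $\sqrt5-1$, and taking $r=1/3$ gives $2/3$.

Now fix a rational $\beta\in(0,\Phi-1)$, and choose a ladder on which $P$ has largest eigenvalue above $1+\beta$. Vectors symmetric under $j^+\leftrightarrow j^-$ have $\mathcal R\le1$. On antisymmetric vectors, $P$ is an irreducible tridiagonal matrix. The largest eigenvalue is thus simple, and its eigenvector is nonzero at $0^+$.

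Add a cycle $c_1c_2c_3c_4$ with successive weights $H,\beta H,H,\beta H$, and give it the cut $(+,-,-,+)$. On this cycle $P$ has largest eigenvalue $1+\beta$. The only improving flips there are $\{c_1,c_2\}$ and $\{c_3,c_4\}$.

Orient the ladder's cut so that $x(0^+)=-1$, and join $0^+$ to $c_1$ and $c_4$ by edges of small rational weight. The resulting cut is 1-optimal. The largest eigenvalue of $P$ remains simple and above 1, and its eigenvector still has $p(0^+)\ne0$.

By symmetry, $p(c_1)=p(c_4)$ and $p(c_2)=p(c_3)$. These two values differ. Otherwise the eigenvector equation at $c_2$ would make both zero, and the equation at $c_1$ would give $p(0^+)=0$.

Consequently, no sweep of a vector near $\pm p$ meets the cycle in $\{c_1,c_2\}$ or $\{c_3,c_4\}$. The ladder and the joining edges are already optimal, so no such sweep improves $x$. By (5.1), the direction of $u^k$ tends to $\pm p$ for almost every $\xi$. Finally, $\gamma(x)/\gamma^*$ approaches $1/(1+\beta)$ for large $H$. Take $\beta$ close to $\Phi-1$ and clear denominators. □

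## 6. Some Extensions.

The proof of Theorem 5.2 also works with $D$ in place of $D_C$, using the second inequality of Lemma 5.1. The threshold for $\mathcal R$ becomes $4/3$, and the conclusion of Corollary 5.3 becomes
$$\gamma_{\rm SDP}\le\gamma(x)+\tfrac13(1+4\varepsilon)w(E).$$
Since $\gamma(x)\ge w(E)/2$, the ratio is $3/5-O(\varepsilon)$. On regular graphs this is a guarantee for ordinary, unscaled gradient steps.

For integer weights of both signs, as in spin glasses, let $C$ be the set of satisfied interactions and use the weights $|w_{ij}|$. The Hessian has the same form as before. Lemma 5.1, Theorem 5.2 and Corollary 5.3 then hold with $\gamma$ replaced by the total weight of satisfied interactions.

Section 6.1 of [1] observes that for Min-Bisection with positive weights, the global minimum of $-f$ collapses all the points together, and it suggests that this minimum may seldom be found. Since $-W$ is balanced, the proof of Theorem 3.1 shows that small restarts do find it. On a connected graph, the flow from any perturbed bisection collapses with probability tending to one as $\sigma\to0$.

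## 7. Concluding Remarks.

The instability of non-maximum cuts discovered in [1] has provable algorithmic value. Followed to convergence from a small perturbation, it solves balanced instances, but in general it guarantees nothing beyond 1/2. Followed for a short time in a suitable metric, it yields the ratio $0.618-\varepsilon$.

These are worst-case and asymptotic results, and we report no experiments. Procedure-STEP changes the original restart in three ways: the perturbation is very small, the steps are scaled, and the rounding comes early. We have not shown that all three changes are necessary. In particular, we do not know whether Algorithm-1, run to convergence, beats 1/2 on unweighted regular graphs.

## REFERENCES

[1] S. Burer, R. D. C. Monteiro, and Y. Zhang. Rank-two relaxation heuristics for Max-Cut and other binary quadratic programs. *SIAM Journal on Optimization*, 12:503–521, 2002.

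[2] F. Dörfler and F. Bullo. Synchronization in complex networks of phase oscillators: A survey. *Automatica*, 50:1539–1564, 2014.

[3] I. Dunning, S. Gupta, and J. Silberholz. What works best when? A systematic evaluation of heuristics for Max-Cut and QUBO. *INFORMS Journal on Computing*, 30:608–624, 2018.

[4] M. Erementchouk, A. Shukla, and P. Mazumder. Self-contained relaxation-based dynamical Ising machines. arXiv:2305.06414, 2023.

[5] M. X. Goemans and D. P. Williamson. Improved approximation algorithms for maximum cut and satisfiability problems using semidefinite programming. *Journal of the ACM*, 42:1115–1145, 1995.

[6] K. P. Kalinin and N. G. Berloff. Computational complexity continuum within Ising formulation of NP problems. *Communications Physics*, 5:20, 2022.

[7] J. D. Lee, I. Panageas, G. Piliouras, M. Simchowitz, M. I. Jordan, and B. Recht. First-order methods almost always avoid strict saddle points. *Mathematical Programming*, 176:311–337, 2019.

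[8] S. Łojasiewicz. Sur les trajectoires du gradient d'une fonction analytique. *Seminari di Geometria 1982–1983*, Università di Bologna, 115–117, 1984.

[9] S. A. Marvel, R. E. Mirollo, and S. H. Strogatz. Identical phase oscillators with global sinusoidal coupling evolve by Möbius group action. *Chaos*, 19:043104, 2009.

[10] S. Mei, T. Misiakiewicz, A. Montanari, and R. I. Oliveira. Solving SDPs for synchronization and MaxCut problems via the Grothendieck inequality. *Proceedings of COLT*, PMLR 65:1476–1515, 2017.

[11] J. A. Soto. Improved analysis of a Max-Cut algorithm based on spectral partitioning. *SIAM Journal on Discrete Mathematics*, 29:259–268, 2015.

[12] S. Steinerberger. Max-Cut via Kuramoto-type oscillators. arXiv:2102.04931, 2021.

[13] A. Townsend, M. Stillman, and S. H. Strogatz. Dense networks that do not synchronize and sparse ones that do. *Chaos*, 30:083142, 2020.

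[14] L. Trevisan. Max Cut and the smallest eigenvalue. *SIAM Journal on Computing*, 41:1769–1786, 2012.

[15] H. Wang and Y. Xia. Sharp curvature guarantees and a cost-rank threshold for positive semidefinite optimization over products of spheres. arXiv:2612.34824, 2026.

[16] D. A. Wiley, S. H. Strogatz, and M. Girvan. The size of the sync basin. *Chaos*, 16:015103, 2006.
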